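# SECONDARY GRADIENT DESCENT FOR OTHER EXPONENTS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the exponents $p$ for which discrete gradient descent on $|f|^p$ keeps descending along the manifold of global minima after reaching it. Cooper found such a secondary descent at $p=1$ and none at $p=2$. We prove that, from a random starting point, it emerges exactly when $1/2\le p<2$. For $1/2\le p<1$ the iteration is chaotic, yet its slow motion converges to a gradient flow. For $p<1/2$ the limit is a random jump process. For $1<p<2$ we also treat $\sum_i|f_i|^p$ in arbitrary codimension, with no perpendicularity assumption, and identify the functions being minimized.

## 1. Introduction

In [C18], Cooper studied gradient descent with fixed step size $\tau$ on $\sum|f_i|$ and on $\sum f_i^2$, assuming that the hypersurfaces $f_i=0$ meet perpendicularly. The two losses have the same manifold $M$ of global minima. On the first, the iterates bounce across $M$ and creep along it, decreasing $K=\operatorname{tr}H(\sum f_i^2)|_M$. This is secondary gradient descent. On the second they stop, unless label noise is added.

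In this paper, we ask what happens for $L_p=\frac1p\sum|f_i|^p$, without noise. For which $p$ is there a secondary descent, how fast is it, and what does it minimize?

For a single equation, we show that secondary gradient descent emerges if and only if $1/2\le p<2$. It minimizes $|\nabla f|^{2p/(2-p)}$, with an effective step size of order $\tau^{2/(2-p)}$. At $p=1/2$ there is an extra factor $\log(1/\tau)$.

The lower threshold comes from the cusp of $L_p$. When $p<1$, an iterate that lands unusually close to $M$ is thrown far away. If it lands at a fraction $y$ of the typical distance, the resulting displacement along $M$ is proportional to $y^{2p-2}$, which is integrable only for $p>1/2$. Below $1/2$, a few large throws account for nearly all of the motion, and the deterministic algorithm converges to an explicit Markov jump process. The main work is to control the distribution of $y$ for the actual coupled iteration over arbitrarily many steps.

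For $1<p<2$ we allow any number of equations $F=(f_1,\dots,f_d)$, meeting at any angles. The functions being minimized are powers of the critical values of $z\mapsto\|DF\,z\|_p$ on the unit sphere. The largest of these critical values is the operator norm $\|DF\|_{2\to p}$. In the perpendicular case it gives
$$\sum_i|\nabla f_i|^{2p/(2-p)}.$$
This tends to $K/2$ as $p\to1$, and is governed by the top Hessian eigenvalue of $\sum f_i^2$ as $p\to2$.

The closest earlier work after [C18] is that of Ma, Kunin, Wu and Ying [MKWY22]. They prove convergence to a two-cycle for even, convex, subquadratic functions of one variable and their orthogonal sums, and derive a drift toward flat minima by a quasistatic approximation. Rigorous results on such drifts are known for label noise [BGVV20, DML21, LWA22], for normalized gradient descent [ALP22, J26], and for the square root of a smooth loss [ALP22]. Lim, Wan and Şimşekli [LWS22] obtain heavy-tailed limits by feeding an external chaotic signal into gradient descent. Here the algorithm produces the chaos itself. To our knowledge, the threshold $1/2$, the limit theorems for $p<1$, and the role of the $2\to p$ norm are new.

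## 2. General facts

We collect four tools. The first is the usual consequence of Grönwall's inequality.

**Fact 1.** Let $V$ be a smooth vector field on a compact submanifold $M$. Consider a family of sequences in $M$ with $q_{k+1}=q_k+\alpha_k(V(q_k)+o(1))$ uniformly in $k$, where $\alpha_k\ge0$ and $\max\alpha_k\to0$. Then $q_k$ is within $o(1)$ of the flow line of $V$ from $q_0$ at time $\sum_{i<k}\alpha_i$, as long as this time stays bounded.

**Fact 2** (Rényi, Rokhlin; see [A97, Chapter 4 and Theorem 1.3.3]). Let $S$ map each interval of a countable partition of $(0,1)$, modulo null sets, diffeomorphically onto $(0,1)$, with $\inf|S'|>1$. Suppose that $\log|v'|$ is uniformly Lipschitz over all inverse branches $v$ of all iterates of $S$. Then $S$ has an invariant probability density $\rho_*$, and the image under $S^m$ of any probability density converges to $\rho_*$ in $L^1$.

**Fact 3** ([DR78, Theorem 3.1]). For each $k$, let $z_j$ be $\mathcal F_{j+1}$-measurable real random variables, where the variables and the filtration depend on $k$. Let $\mathfrak m$ be a nonatomic measure on $\mathbb R\setminus\{0\}$ that is finite away from $0$. Suppose that for all $u,x>0$, in probability as $k\to\infty$,
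$$\sum_{j\le uk}\mathbb P(\pm z_j>x\mid\mathcal F_j)\to u\,\mathfrak m(\pm z>x),\qquad \max_{j\le uk}\mathbb P(|z_j|>x\mid\mathcal F_j)\to0.$$
Then the point process $\{(j/k,z_j)\}$ converges in law to the Poisson process with intensity $du\,d\mathfrak m$.

The last tool uses cell decomposition and definable choice in the o-minimal structure $\mathbb R_{\mathrm{an,exp}}$ [DM96]. This structure contains real powers and analytic functions restricted to compact boxes.

**Lemma 1.** Let $M$ be a compact analytic submanifold and let $E(q,x)$ be a definable $C^1$ function on $M\times\mathbb R^n$. There is an open dense set $U\subset M$ on each component of which the critical values of $E(q,\cdot)$ are $C^2$ functions $J_0<\dots<J_k$. Moreover, $\nabla_qE(q,x)=\nabla J_j(q)$ whenever $q\in U$ and $x$ is a critical point with value $J_j(q)$.

*Proof.* For fixed $q$, the critical set has finitely many components, each connected by piecewise $C^1$ paths. So there are finitely many critical values, and cell decomposition gives the $J_j$ on an open dense set.

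The set of $q$ where the last identity fails for some $x$ is definable. If it had interior, definable choice would give a $C^1$ family $x(q)$ of such critical points on an open set, with a common index $j$. Differentiating $E(q,x(q))=J_j(q)$ would then give the identity. So this set is nowhere dense, and we remove its closure. ∎

## 3. Notation and assumptions

**Assumption.** The map $F=(f_1,\dots,f_d):\mathbb R^n\to\mathbb R^d$ is smooth, $M=F^{-1}(0)$ is compact and nonempty, and $DF$ has rank $d<n$ on $M$.

Let $p>0$ and let $\psi(y)=\operatorname{sgn}(y)|y|^{p-1}$, applied coordinatewise. For $p\le1$ put $\psi(0)=1$. Gradient descent on $L_p$ is
$$w_{t+1}=w_t-\tau\,DF(w_t)^T\psi(F(w_t)).$$
For $p<2$ the natural unit of length is
$$\delta=\tau^{1/(2-p)},\qquad\text{for which}\quad\tau\psi(s)=\delta\psi(s/\delta).$$
Limits are taken as $\tau\to0$. Positive constants $c,C$ do not depend on $\tau$. Gradients of functions on $M$ are taken within $M$.

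When $d=1$ we write $f=f_1$ and $g=|\nabla f|^2$. Near $M$ we then use the coordinates $s=f(w)$ and $q=\pi(w)$, where $\pi(w)$ is the point at which the gradient line of $f$ through $w$ meets $M$. This projection is also used in [LWA22, ALP22]. It differs from the nearest point projection by $O(s^2)$.

A *random start* means that $q_0\in M$ is fixed and $s_0$ is uniform on $[-r,r]$. Here $r>0$ is small but independent of $\tau$. Nothing else is random.

We say that the sequence *follows* a continuous curve $q(u)$ on the time scale $\nu=\nu(\tau)$ if, for all $0<T_0<T$, the three quantities
$$\max_{t\le T\nu}|w_{t+1}-w_t|,\qquad\max_{T_0\nu\le t\le T\nu}|s_t|,\qquad\sup_{u\le T}|q_{\lfloor u\nu\rfloor}-q(u)|$$
tend to $0$ in probability. Secondary gradient descent *emerges* if the sequence follows a nonconstant curve on some time scale. By Fubini's theorem and absolute continuity, our results on convergence in probability extend to any initial density on $\{|s|\le r\}$.

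## 4. Preliminary calculations

Let $d=1$. A step has the form $w'=w-h\nabla f(w)$ with $h=\tau\psi(s)$. Since $D\pi\,\nabla f=0$, Taylor's theorem gives smooth functions $b$ and $Z$ with
$$s'=s-h\,b(q,s,h),\qquad q'=q+h^2Z(q,s,h)\tag{4.1}$$
for $|s|,|h|\le r_1$, where $r_1<1$ is small. Here $b(q,s,0)=g(q,s)$, so $c\le b\le C$. We take $r$ to be a sufficiently small multiple of $r_1$.

Differentiating $D\pi\,\nabla f=0$ along $\nabla f$ gives $D^2\pi[\nabla f,\nabla f]=-D\pi\,\nabla^2f\,\nabla f$. On $M$, the map $D\pi$ is the orthogonal projection onto the tangent space. Hence
$$Z(q,0,0)=-\tfrac14\nabla g(q).\tag{4.2}$$

For $p<2$, put $\ell(q)=\delta g(q)^{1/(2-p)}$. Suppose $q=\bar q+o(1)$ and $s,h=o(1)$. In the variable $y=s/\ell(\bar q)$, the step reads $y'=y-(1+o(1))\psi(y)$. So on bounded stretches of time the normal motion is modeled by
$$G(y)=y-\psi(y).\tag{4.3}$$
At $p=0$ this would be Boole's transformation [AW73].

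## 5. $L_p$ with $1<p<2$

In this section $d$ is arbitrary. Write $w_t=q_t+\delta x_t$, where $q_t$ is the nearest point of $M$. Set
$$A_q=DF(q),\qquad\Phi(y)=\tfrac1p\|y\|_p^p,\qquad E(q,x)=\Phi(A_qx)-|x|^2.$$

First we locate the sequence. Let $\Delta_t=|w_t-q_t|$. Near $M$,
$$\langle\nabla L_p(w_t),w_t-q_t\rangle=\|F(w_t)\|_p^p+O(\Delta_t^{p+1})\ge c\Delta_t^p.$$
Therefore
$$\Delta_{t+1}^2\le|w_{t+1}-q_t|^2\le\Delta_t^2-c\tau\Delta_t^p+C\tau^2\Delta_t^{2p-2}.$$
For a large constant $C_0$, this gives $\Delta_{t+1}^{2-p}\le\Delta_t^{2-p}-c\tau$ when $\Delta_t\ge C_0\delta$, and $\Delta_{t+1}\le C\delta$ otherwise. So from any start in a small fixed neighborhood of $M$, the $x_t$ are bounded after $O(1/\tau)=o(\delta^{-2})$ steps. We now consider only these later times.

Put $y_t=F(w_t)/\delta=A_{q_t}x_t+O(\delta)$. Then $w_{t+1}=w_t-\delta v_t$, where
$$v_t=DF(w_t)^T\psi(y_t)=A_{q_t}^T\psi(y_t)+\delta\sum_i\psi(y_{t,i})\nabla^2f_i(q_t)x_t+O(\delta^2).$$
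The first term on the right is normal to $M$ at $q_t$. Projecting, we obtain
$$q_{t+1}=q_t-\delta^2\nabla_qE(q_t,x_t)+o(\delta^2),\tag{5.1}$$
$$x_{t+1}=x_t-v_t+O(\delta),\qquad x_t+x_{t+1}=-\nabla_xE(q_t,x_t)+o(1).\tag{5.2}$$

Next we show that $\omega_t=|x_t+x_{t+1}|$ is usually small, by an energy argument in the spirit of the period two theorem of [GO80]. Let
$$e_t=\Phi(y_t)-|x_t|^2=E(q_t,x_t)+o(1).$$
The function $\Phi$ is even, and it is strongly convex on bounded sets. So
$$\Phi(y_{t+1})\ge\Phi(y_t)-\langle\psi(y_t),y_t+y_{t+1}\rangle+c|y_t+y_{t+1}|^2.$$
Let $Q_t(z)=\frac12D^2F(w_t)[z,z]$. Expanding $F(q_t)=0$ and $F(w_{t+1})$ about $w_t$ gives
$$y_t+y_{t+1}=DF(w_t)(2x_t-v_t)+\delta\big(Q_t(v_t)-2Q_t(x_t)\big)+O(\delta^2).$$
We also have $\langle v_t,2x_t-v_t\rangle=|x_t|^2-|x_t-v_t|^2$ and $|x_{t+1}|\le|x_t-v_t|$. Together these yield
$$e_{t+1}-e_t\ge c|y_t+y_{t+1}|^2-\delta\Gamma_t-C\delta^2,\tag{5.3}$$
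where $\Gamma_t=\langle\psi(y_t),Q_t(v_t)-2Q_t(x_t)\rangle$.

The terms $\Gamma_t$ nearly cancel in pairs. By (5.2), $|v_t+v_{t+1}|\le\omega_t+\omega_{t+1}+C\delta$. Since $A_q^T$ is injective, $|\psi(y_t)+\psi(y_{t+1})|$ obeys the same bound up to a constant. As $\Gamma_t$ is an odd polynomial in $(\psi(y_t),x_t,v_t)$,
$$|\Gamma_t+\Gamma_{t+1}|\le C(\omega_t+\omega_{t+1}+\delta).$$
Since $A_q$ is injective on normal vectors, we also have $\omega_t\le C(|y_t+y_{t+1}|+\delta)$. Adding two instances of (5.3) and using Young's inequality, we find
$$e_{t+2}-e_t\ge c(\omega_t^2+\omega_{t+1}^2)-C\delta^2.\tag{5.4}$$

Now let $t=\lfloor u/\delta^2\rfloor$. By (5.1), along a subsequence $q_t$ converges locally uniformly in $u>0$ to a Lipschitz curve $q(u)$. By (5.4) and Helly's theorem, we may assume that the energies at even times converge to a function $e(u)$ with $e(u)+Cu$ nondecreasing. We take its right-continuous version.

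By (5.4), the sum of the $\omega_t^2$ over $t\le T/\delta^2$ is bounded. After passing to a further subsequence, $\omega_{t-1},\omega_t\to0$ for almost every $u$. Also $|e_t-e_{t-1}|\le C(\omega_{t-1}+\delta)$. With (5.2), this shows:

$(*)$ For almost every $u$, each accumulation point of $x_{\lfloor u/\delta^2\rfloor}$ is a critical point of $E(q(u),\cdot)$ with value $e(u)$.

Suppose $F$ is analytic, and take $U$ from Lemma 1. While $q(u)\in U$, we have $e(u)=J_{j(u)}(q(u))$ for some index $j(u)$. The index cannot decrease, because the $J_j$ are continuous and distinct and $e(u)+Cu$ is nondecreasing. By $(*)$, (5.1) and dominated convergence, $\dot q=-\nabla J_{j(u)}(q)$ almost everywhere.

To compute the $J_j$, write $x=\alpha z$ with $\alpha>0$ and $|z|=1$. Then $x$ is critical exactly when $z$ is a critical point of $\|A_qz\|_p$ on the sphere, with value $\kappa>0$, and $\alpha^{2-p}=\kappa^p/2$. The critical value is
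$$c_p\,\kappa^{2p/(2-p)},\qquad c_p=\frac{2-p}{p}\,2^{-2/(2-p)}.\tag{5.5}$$

If the $\nabla f_i$ are pairwise perpendicular on $M$, analyticity is unnecessary. The function $E(q,\cdot)$ splits into functions of one variable, and its critical values are $c_p\sum_{i\in I}|\nabla f_i|^{2p/(2-p)}$ for $I\subset\{1,\dots,d\}$. The largest one, $J$, is smooth and is separated from the others on all of $M$. At a maximizer $x$ of $E(q,\cdot)$, the nonnegative function $J-E(\cdot,x)$ vanishes at $q$, so $\nabla_qE(q,x)=\nabla J(q)$.

In either case, if the starting energies have a positive limit, then $x_0$ is bounded and (5.4) holds from $t=0$. So $e(0+)$ is at least that limit. We have arrived at our first theorem.

**Theorem 1.** Let $1<p<2$, and let the starting points lie in a small fixed neighborhood of $M$.

(a) Suppose $F$ is analytic. There is an open dense set $U\subset M$ on each component of which $0$ and the values (5.5) form $C^2$ functions
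$$0=J_0<\dots<J_k=J:=c_p\|DF\|_{2\to p}^{2p/(2-p)}.$$
Every sequence $\tau\to0$ has a subsequence along which $w_{\lfloor u/\delta^2\rfloor}$ converges, locally uniformly in $u>0$, to a curve in $M$. On each time interval spent in $U$, this curve satisfies $\dot q=-\nabla J_{j(u)}(q)$ almost everywhere, with $j(u)$ nondecreasing.

(b) Suppose $q_0\to\bar q$ and $\liminf E(q_0,x_0)$ exceeds every critical value of $E(\bar q,\cdot)$ but the largest. If $F$ is analytic and $\bar q\in U$, the limit is the flow line of $-\nabla J$ from $\bar q$ until it leaves $U$. If $F$ is smooth with perpendicular gradients on $M$, this holds for all time, and $J=c_p\sum_i|\nabla f_i|^{2p/(2-p)}$.

## 6. One equation with $p\ge1$

From now on $d=1$, the start is random, and we use the coordinates (4.1).

If $p\ge2$, then $|h_t|\le\tau|s_t|$, so $s_t$ never changes sign. Hence $\sum|h_t|\le C$, and $q_t$ moves by at most $C\sum h_t^2=O(\tau)$ in total.

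If $p=1$, then $|h_t|=\tau$, and $s_t=O(\tau)$ after $O(1/\tau)$ steps. By (4.2) and Fact 1, the sequence follows the flow of $-\frac14\nabla g$ on the time scale $\tau^{-2}$. This is the case found in [C18].

Let $1<p<2$. We must check that a random start reaches positive energy, as Theorem 1(b) requires. By symmetry take $s_0>C_0\delta$, with $C_0$ large, and let $t_*$ be the first time that $s_t\le C_0\delta$. Before $t_*$ the ratio $h_t/s_t$ is small. Comparison with integrals gives
$$t_*\le C/\tau,\qquad\sum_{t<t_*}\Big(h_t+\frac{h_t^2}{s_t^2}\Big)\le C,\qquad\sum_{t<t_*}\frac{h_t^3}{s_t}\le C\tau^2.$$
In particular $q_{t_*}=q_0+O(\tau)$.

Put $\chi_t=h_t^{-1}\partial s_t/\partial s_0$ and $\zeta_t=\partial q_t/\partial s_0$. We differentiate (4.1) and use $h_{t+1}/h_t=(1-bh_t/s_t)^{p-1}$. The terms of first order in $h_t/s_t$ cancel, leaving
$$\chi_{t+1}=\chi_t\big(1+O(h_t+h_t^2/s_t^2)\big)+O(|\zeta_t|),$$
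$$|\zeta_{t+1}|\le(1+Ch_t^2)|\zeta_t|+C|\chi_t|h_t^3/s_t.$$
So $|\zeta_t|\le C\tau^2\max_{k<t}|\chi_k|$, and the additive errors in $\chi$ total $O(\tau\max|\chi_k|)$. It follows that $\chi_t\asymp\chi_0\ge1/\tau$ for $t\le t_*$.

By induction, each set $\{t_*=t\}$ is therefore an interval on which $\partial s_t/\partial s_0\ge c\delta/\tau$. There are $O(1/\tau)$ such intervals, so $s_{t_*}/\delta$ has a bounded density.

Now consider the model map $G$. Its orbits are bounded, and (5.3) holds without error terms for the energy $|y|^p/p-y^2$. So an orbit either acquires positive energy or tends to $0$. Since $|G(y)|>2|y|$ for small $y\neq0$, the second case requires landing exactly on $0$. As $G$ is finite-to-one, only countably many orbits do so.

By (4.3) and the density bound, for each $\varepsilon>0$ there are thus $m$ and $\gamma>0$ such that $e_{t_*+m}\ge\gamma$ with probability at least $1-\varepsilon$, for small $\tau$. Theorem 1(b) applies from that time on, and we obtain the next result.

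**Theorem 2.** Let $d=1$, with a random start. For $1\le p<2$, the sequence follows the flow line of $-c_p\nabla g^{p/(2-p)}$ from $q_0$ on the time scale $\delta^{-2}$, with $c_p$ as in (5.5). For $p\ge2$, $\sup_t|q_t-q_0|=O(\tau)$.

## 7. One equation with $p<1$

Set
$$a=1-p,\qquad\lambda=-\frac{dh}{ds}=\frac{ah}{s}=a\,|\delta/s|^{1+a}.$$
The step now expands the $s$ direction. We track the distribution of $w_t$ by Dolgopyat's method of standard pairs [D04]. Some care is needed, because $\lambda$ is neither bounded nor bounded away from $0$.

A *standard pair* is a curve $q=q(s)$ over an interval, carrying a positive density $\rho(s)$, such that with $\theta=dq/ds$,
$$|\theta|\le1,\qquad|d\theta/ds|\le C_1/\delta,\qquad|d\log\rho/ds|\le C_1/\delta.$$

**Lemma 2.** Let $r_1$ be small and $C_1$ large. One step takes a standard pair on which $0<|s|\le r_1$ and $|h|\le r_1$ to a standard pair. Along the curve,
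$$ds'/ds\ge1+c\lambda,\qquad|dh|\le C|ds'|,\qquad\big|d\log|h|\big|\le C|ds'|/\delta.\tag{7.1}$$

*Proof.* Differentiate (4.1) along the curve and use $h=\lambda s/a$. This gives $ds'/ds=1+\lambda B$ and $dq'/ds=\theta+\lambda BW$, where
$$B=b+hb_h-\frac sa(b_s+b_q\theta),\qquad W=\frac hB\Big(-2Z-hZ_h+\frac sa(Z_s+Z_q\theta)\Big).$$
As functions of $(q,s,h,\theta)$, both have bounded derivatives. Moreover $B\asymp1$, while $W$, $\partial_\theta B$ and $\partial_\theta W$ are $O(r_1)$.

With $\mu=\lambda B/(1+\lambda B)$, the new slope and density are
$$\theta'=(1-\mu)\theta+\mu W,\qquad\rho'=(1-\mu)\rho.$$
In particular $|\theta'|\le1$. Next we claim
$$(1-\mu)\big(1/|s|+\lambda\big)\le C/\delta.\tag{7.2}$$
Indeed $(1-\mu)\lambda\le C$, which settles the case $|s|\ge\delta$. If $|s|<\delta$, then $|h|>\delta$, and $(1-\mu)/|s|\le C/|h|\le C/\delta$. Since $ds/ds'=1-\mu$, these estimates give (7.1).

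Write a dot for $d/ds$. We have
$$\dot\mu=\mu(1-\mu)(\log\lambda B)^{\cdot},\qquad|(\log\lambda B)^{\cdot}|+|\dot W|\le C\big(1/|s|+\lambda+r_1|\dot\theta|\big).$$
Using (7.2), we get
$$|d\theta'/ds'|\le(1-\mu)|\dot\theta|+C\mu\big(1/\delta+r_1|\dot\theta|\big),$$
$$|d\log\rho'/ds'|\le(1-\mu)|(\log\rho)^{\cdot}|+C\mu\big(1/\delta+r_1|\dot\theta|\big).$$
The constant $C$ does not grow as $r_1$ shrinks. If $Cr_1\le1/2$ and $C_1\ge2C$, both right sides are at most $C_1/\delta$. ∎

### 7.1. Crossings

Call $t$ a *crossing time* if $s_ts_{t+1}<0$ or $|h_t|>r_1$. Denote these times by $t_0<t_1<\cdots$.

A *cell* is a standard pair over an interval $0<|s|<\ell$, on one side of $M$, whose outer endpoint is sent into $M$ by (4.1). This condition says $\ell^{1+a}=\tau b$. Hence $\ell=(1+O(\delta))\ell(q)$ for every $q$ on the cell.

Take a standard pair in $0<|s|\le r_1$ with its inner endpoint on $M$. By monotonicity in (7.1), either all of it crosses at once, or it splits into a cell and an outer part. The image of the outer part is again a standard pair with its inner endpoint on $M$. Repeating this cuts the original curve into consecutive *pieces* according to the first crossing time. Every piece except possibly the outermost is mapped onto a full cell at that time. By expansion, every piece has length $O(\delta)$.

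We apply this to the two halves of the initial segment, lengthening each by $O(\delta)$ to complete its outermost piece. All estimates below hold uniformly on each initial piece, so the lengthening does not affect the limits.

Fix a threshold $\eta\le2r$ with $\eta/\delta\to\infty$. Given a cell, apply one step to the part where $|h|<2\eta$, and cut the image into pieces. *Keep* those pieces on which this step had $|h|\le\eta$ throughout, and *discard* the rest of the cell. By (7.1), $h$ varies by $O(\delta)$ on each piece. So the discarded set is $\{|h|>\eta'\}$ for some $\eta'\in[\eta-C\delta,\eta]$. Each kept piece becomes a cell at its next crossing, and we repeat.

Let $N$ be the index of the crossing at which the orbit is discarded. Let $\mathcal F_j$ be generated by the partition of the initial segment obtained after processing crossings $0,\dots,j-1$. On $\{N\ge j\}$, the conditional law of $w_{t_j}$ given $\mathcal F_j$ is a cell, say of length $\ell_j$. Therefore
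$$Y_j=|s_{t_j}|/\ell_j$$
has a conditional density $\rho_j$ in the set $\mathcal D$ of probability densities on $[0,1]$ with $C_2$-Lipschitz logarithm, for a fixed $C_2\ge C_1$. The set $\mathcal D$ is convex and compact in the uniform norm, and its members are uniformly bounded above and below.

The size of the crossing step is
$$H_j=|h_{t_j}|=\beta_jY_j^{-a},\qquad\beta_j=\tau\ell_j^{-a}=(1+O(\delta))\,\delta\,g(q_{t_j})^{-a/(1+a)}.\tag{7.3}$$

For $j<N$, between $t_j$ and $t_{j+1}$ the value $|s_t|$ decreases from at most $CH_j$. During this stretch $|h_t|\le C\delta$, and $|s_t|^{1+a}$ drops by at least $c\tau$ per step. Hence
$$R_j:=t_{j+1}-t_j\le CY_j^{-a(1+a)},\qquad\sum_{t_j<t<t_{j+1}}h_t^2\le C\delta H_j.\tag{7.4}$$
In the same way, $t_0\le C/\tau$ and $\sum_{t<t_0}h_t^2\le C\delta$.

### 7.2. Mixing

For $y\in(0,1)$, let $R(y)$ be the first $k\ge1$ with $|G^k(y)|<1$, and let $S(y)=|G^{R(y)}(y)|$. This map has full branches and $|S'|\ge1+a$.

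Lemma 2 applies to $G$ with $b=1$, $Z=0$, $\delta=1$ and no restriction on $s$ or $h$. It shows that $S$ satisfies the hypothesis of Fact 2 and preserves $\mathcal D$. Let $\rho_*\in\mathcal D$ be the invariant density. Pushing forward does not increase $L^1$ distances, and $\mathcal D$ is compact. So the convergence in Fact 2 holds in the uniform norm, uniformly over $\mathcal D$.

**Lemma 3.** Given $\varepsilon>0$, the following holds for every large $m$ and then for all small $\tau$. For every $j$, on $\{N\ge j\}$,
$$(1-\varepsilon)\rho_*\le\mathbb E\big[\rho_{j+m}1_{N\ge j+m}\mid\mathcal F_j\big]\le(1+\varepsilon)\rho_*.$$

*Proof.* Choose $m$ so that the image under $S^m$ of each member of $\mathcal D$ is within a factor $1\pm\varepsilon/2$ of $\rho_*$. Consider any sequence of cells with $\tau\to0$. We may assume that their densities converge to some $\rho\in\mathcal D$.

By (4.3), for almost every fixed value of $Y_j$, the orbit is eventually kept through $m$ crossings and $Y_{j+m}\to S^m(Y_j)$. So the middle term converges weakly to the image of $\rho$. It is a multiple, by at most $1$, of a member of $\mathcal D$. The convergence is therefore uniform. ∎

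## 8. One equation with $1/2\le p<1$

Let $\Lambda=1$ if $p>1/2$, and $\Lambda=\log(1/\delta)$ if $p=1/2$. Set
$$\nu=\frac1{\delta^2\Lambda},\qquad\eta=\big(\log(1/\delta)\big)^{-1/4}.$$
Since $a\le1/2$, (7.3) gives
$$\mathbb P(N\le T\nu)\le CT\nu(\delta/\eta)^{1/a}\to0.\tag{8.1}$$

We need laws of large numbers for $R_j$ and for
$$X_j=\beta_j^{-2}\sum_{t_j\le t<t_{j+1}}h_t^2=Y_j^{-2a}+O(Y_j^{-a}).$$
Both are set to $0$ when $N\le j$. Define $\bar R=\int_0^1R\rho_*$ and
$$\bar X=\int_0^1\sum_{k<R(y)}|G^k(y)|^{-2a}\,\rho_*(y)\,dy\quad(p>\tfrac12),\qquad\bar X=2\rho_*(0)\quad(p=\tfrac12).$$
These numbers are positive, and they are finite by (7.4) applied to $G$.

Let $V_j$ denote either $R_j/\bar R$ or $X_j/(\Lambda\bar X)$. For $m$ large and then $\tau$ small, we claim that on $\{N\ge j\}$,
$$\mathbb E[V_{j+m}\mid\mathcal F_j]=1+O(\varepsilon).\tag{8.2}$$
For $R_j$, and for $X_j$ when $a<1/2$, this follows from the almost everywhere convergence in the proof of Lemma 3. The variables are uniformly integrable because $a(1+a)<1$ and $2a<1$, respectively.

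For $X_j$ with $a=1/2$, the orbit is kept when $Y_{j+m}$ exceeds a number $y_0\asymp(\delta/\eta)^2$. Then (8.2) follows from Lemma 3 and
$$\int_{y_0}^1\frac{\rho_*(y)}y\,dy=2\rho_*(0)\log(\eta/\delta)+O(1)=(1+o(1))\Lambda\bar X.$$

Next we bound correlations. Each crossing expands by a factor of at least $1+c$. So on an atom of $\mathcal F_{j+m}$ inside $\{N\ge j+m\}$, the value $s_{t_{j+1}}$ varies by at most $C\delta(1+c)^{-m}$. By the last bound in (7.1), $V_j$ is constant on that atom up to a factor $1+O(\varepsilon)$, if $m$ is large. Conditioning on $\mathcal F_{k-m}$ and using (8.2) twice gives
$$\mathbb E[V_jV_k]\le1+O(\varepsilon)\qquad(j\ge m,\ k\ge j+2m).$$

Among indices $j\le k\le T\nu$, there are $O(m\nu)$ other pairs. Each contributes $o(\nu)$, because $\mathbb EV_j\le C$, $R_j\le C\delta^{-1-a}$ and $X_j/\Lambda\le C\eta^2\nu$. By (8.1) and (8.2), $\mathbb EV_j=1+O(\varepsilon)$ for $m\le j\le T\nu$. Since $\varepsilon$ is arbitrary,
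$$\nu^{-1}\sum_{j<u\nu}V_j\to u\quad\text{in }L^2.\tag{8.3}$$
By monotonicity, the convergence is uniform for $u\le T$, in probability.

Finally, (4.1), (4.2) and (7.3) give, for $j<N$,
$$q_{t_{j+1}}-q_{t_j}=\frac{X_j}{\Lambda\nu}\Big(-\tfrac14\big(g^{-2a/(1+a)}\nabla g\big)(q_{t_j})+O(\eta)\Big).$$
This has the form required by Fact 1, with steps $O(\eta^2)$. By (8.3), $u\nu$ crossings take $(\bar Ru+o(1))\nu$ iterations and advance the flow by time $\bar Xu+o(1)$. For $t_0\le t<t_N$, both $s_t$ and $h_t$ are $O(\eta)$, and $q_t$ moves by $O(\eta^2)$ between consecutive crossings. The first $t_0=o(\nu)$ steps have $h_t=O(\delta)$ and move $q_t$ by $O(\delta)$ in total. This establishes the following.

**Theorem 3.** Let $d=1$ and $1/2\le p<1$, with a random start. The sequence follows the flow line from $q_0$ of
$$-c_p\nabla g^{p/(2-p)},\qquad c_p=\frac{(2-p)\bar X}{4p\bar R},$$
where $c_p>0$ depends only on $p$. The time scale is $\delta^{-2}$ for $p>1/2$, and $\delta^{-2}/\log(1/\delta)$ for $p=1/2$.

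## 9. One equation with $p<1/2$

Now $a>1/2$. Fix $\eta\in(0,r]$, and let $\sigma$ be the first time that $|h_t|>\eta$.

On $\{N\ge j\}$, the conditional density of $H_j$ at $x>\beta_j$ is
$$a^{-1}\beta_j^{1/a}\,x^{-1-1/a}\,\rho_j\big((\beta_j/x)^{1/a}\big).$$
The function $x^{1-1/a}$ is now integrable at $0$. So, uniformly over cells,
$$\mathbb P(N=j\mid\mathcal F_j)=(1+o(1))\,\rho_j(0)(\beta_j/\eta)^{1/a},$$
$$\mathbb E\big[H_j^21_{N>j}\mid\mathcal F_j\big]=(1+o(1))\,\rho_j(0)(\beta_j/\eta)^{1/a}\,\frac{\eta^2}{2a-1}.$$
The first line shows that $N<\infty$ almost surely. By (7.4), the steps between crossings add only $O(\delta^2)=o(\delta^{1/a})$ to the second line. Summing over $j$ and using $\sum_j\mathbb P(N=j)=1$, we get
$$\mathbb E\sum_{t<t_N}h_t^2\to\frac{\eta^2}{1-2p}.\tag{9.1}$$
The time $\sigma$ lies between the times $t_N$ for the thresholds $\eta$ and $\eta+C\delta$. So (9.1) also holds with $\sigma$ in place of $t_N$. The density formula further shows that $\sigma=t_N$ with probability $1-O(\delta)$.

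We next identify the motion before time $\sigma$. Define the marks
$$z_j=\operatorname{sgn}(s_{t_j})\,\delta\,Y_j^{-a},$$
whose signs alternate. On discarded sets, enlarge $\mathcal F_{j+1}$ to reveal $Y_j$. After $N$, continue the sequence with alternating signs and independent $Y_j$ of density $\rho_j=\rho_*$. On kept pieces, $z_j$ becomes $\mathcal F_{j+1}$-measurable after rounding by $O(\delta)$.

For the sign belonging to $j$ and each fixed $x>0$, with or without rounding,
$$\mathbb P(\pm z_j>x\mid\mathcal F_j)=(1+o(1))\rho_j(0)(\delta/x)^{1/a}.$$
The variables $\rho_j(0)-\rho_*(0)$ are bounded and adapted. By Lemma 3, the product of two of them at distance at least $m$ has expectation $O(\varepsilon)$. So their averages over the even and over the odd $j\le u\delta^{-1/a}$ tend to $0$ in $L^2$. By Fact 3, the points $(j\delta^{1/a},z_j)$ converge to a Poisson process with intensity
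$$\frac{\rho_*(0)}{2a}\,|z|^{-1-1/a}\,du\,dz.$$

Choose $\bar z=C\eta$ so that $|z_j|<\bar z$ for $j<N$. For $|z|\le\bar z$ define
$$\Psi_z(q)=\pi\big(q-z\,g(q)^{-a/(1+a)}\nabla f(q)\big),$$
and let $\Psi_z$ be the identity otherwise. By (4.1), (7.3) and (7.4),
$$q_{t_{j+1}}=\Psi_{z_j}(q_{t_j})+O(\delta H_j)\qquad(j<N).\tag{9.2}$$

By (4.1), $\Psi_z-\mathrm{id}$ is $O(z^2)$ in $C^1(M)$. So deleting all factors with $|z|\le\varepsilon$ from a composition of these maps changes every partial composition by at most
$$C\exp\Big(C\sum_{|z|\le\bar z}z^2\Big)\sum_{|z|\le\varepsilon}z^2.$$
Up to time $u=T$, the two sums have expectations $O(T)$ and $O(T\varepsilon^{2-1/a})$. This holds both for our marks and for the Poisson marks. It follows that the truncated Poisson compositions converge as $\varepsilon\to0$, which defines a Markov process on $M$. It also follows that the truncation error for our marks is small in probability, uniformly in $\tau$.

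For fixed $\varepsilon$, only finitely many marks remain, and the truncated compositions converge in law. The errors in (9.2) are amplified by at most the same exponential factor, and their sum has expectation $O(T\delta^{2-1/a})\to0$. Almost surely no step of the limit has $|h|$ exactly $\eta$, so stopping at the first $|h|>\eta$ commutes with the limit. Changing variables to $h=zg^{-a/(1+a)}$, we reach our last theorem.

**Theorem 4.** Let $d=1$, $0<p<1/2$ and $0<\eta\le r$, with a random start. For small $\tau$, the first time $\sigma$ with $|h_t|>\eta$ is almost surely finite, and
$$\lim_{\tau\to0}\mathbb E\sum_{t<\sigma}h_t^2=\frac{\eta^2}{1-2p}.$$
Moreover, the process $q_{\min(t_j,\sigma)}$, with $j=\lfloor u\delta^{-1/(1-p)}\rfloor$, converges in law in the Skorokhod topology to a Markov process on $M$. At $q$, this process receives kicks $h\in\mathbb R$ at rate
$$\frac{\rho_*(0)}{2(1-p)}\;g(q)^{-1/(2-p)}\;|h|^{-1-1/(1-p)}\,dh.$$
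A kick with $|h|\le\eta$ moves it to $\pi(q-h\nabla f(q))$, and the first larger kick stops it.

**Corollary.** Let $d=1$, and suppose $q_0$ is not a critical point of $g|_M$. From a random start, secondary gradient descent on $L_p$ emerges if and only if $1/2\le p<2$.

*Proof.* Theorems 2 and 3 cover $p\ge1/2$. Let $p<1/2$, and suppose the sequence follows a curve with $|q(T)-q_0|>\varepsilon>0$. Its steps up to time $T\nu$ tend to $0$, so $\mathbb P(\sigma>T\nu)\to1$ for every fixed $\eta$. But (4.1), Theorem 4 and Markov's inequality give
$$\limsup_{\tau\to0}\;\mathbb P\Big(\max_{t\le\sigma}|q_t-q_0|>\varepsilon\Big)\le C\eta^2/\varepsilon,$$
with $C$ independent of $\eta$. For small $\eta$ this is a contradiction. ∎

## 10. Conclusion

We have located the range of exponents in which secondary gradient descent occurs for one equation. Its two ends have different causes. For $p\ge2$ the sequence stops bouncing. For $p<1/2$ it keeps bouncing, but it makes a macroscopic jump before the small bounces can add up to a descent.

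Between these ends, the normal motion changes from a two-cycle to a chaotic orbit as $p$ passes below $1$. The function being minimized has the same form throughout. Lowering $p$ speeds up the descent, from an effective step size of order $\tau^2$ at $p=1$ to one of order $\tau^{4/3}\log(1/\tau)$ at $p=1/2$.

Our results in higher codimension are less complete. Theorem 1 does not say which $J_j$ a distant random start selects, and in general it does not describe motion within $M\setminus U$. We have not treated $p\le1$ when $d>1$. For $p<1$ the difficulty is that one residual can make a long excursion while the others keep bouncing, and Lemma 2 does not cover this. We do not know whether the threshold remains $1/2$ there.
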